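\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\f}{\mathbf{f}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\Ral}{R_{\mathrm{al}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{On the Stability Region of Buffered Amplify-and-Forward Networks: Computable for Two Parallel Relays, Uncomputable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a half-duplex two-hop network of single-antenna relays, with fading that is i.i.d.\ in time and takes finitely many states. Each relay stores the real-valued packets it receives and forwards each at most once, scaled and in its own order. The source and the destination may code across packets. We prove that, with three relays, no algorithm can compute the maximum stable throughput from the joint fading distribution to a requested accuracy. With two relays such an algorithm exists. For any number of relays, we characterize the throughput as a limit of linear programs and give a throughput-optimal policy that needs no channel statistics. With three relays, however, the backlog needed near the boundary has no computable bound in terms of the distribution and the distance to the boundary. We also show that requiring all $N$ relays to forward the same packet, decoded on its own, costs a factor of exactly $N^2$ in the worst case.
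\end{abstract}

\section{Introduction}

The stability region of a wireless network consists of the arrival rates that some control policy supports with bounded average backlog. When nodes forward decoded packets, there is a standard way to find it: flow conservation gives a linear program, and back-pressure attains its value \cite{TE92,GNT06}. An amplify-and-forward (AF) relay holds noisy signals instead of decoded packets. Under fading it can still gain by storing them and choosing when to send each one, so it is natural to ask how far the standard theory extends to such relays.

Jose, Ying and Vishwanath \cite{JYV09} posed this question for a fading version of the two-relay network of Schein \cite{S01}. Their relays may forward any stored signal, at most once. Their analysis covers the schemes in which the relays forward signals from the same source slot together and each such packet is decoded separately. We call these schemes \emph{aligned}. For them, \cite{JYV09} gives a linear program and a back-pressure algorithm, and it anticipates generalizations to other AF networks. The extension in \cite{JV10} allows many relays, but a packet still crosses each hop in a single slot. The related problem of pairing channels along a chain of relays is treated in \cite{HDL10}.

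The forwarding rule does not force alignment, and relays already send different stored signals simultaneously in distributed space-time coding \cite{JH06,ZK12}. When each relay uses its own order, the problem changes in three ways:
\begin{enumerate}
\item One reception can mix packets from several source slots, and the copies of one packet can be spread over several receptions.
\item The slots are thereby linked into a graph, and a rate belongs to a whole component of this graph. Components can be arbitrarily large.
\item The rate depends on the cycles of the graph, and not only on which fading states are paired.
\end{enumerate}

We study this problem for $N$ parallel half-duplex relays with finitely many fading states, which may be correlated across links. Our contributions are as follows:
\begin{enumerate}
\item We show that for every $N\ge3$ no algorithm computes the maximum stable AF throughput, given the fading distribution and an accuracy (Theorem~\ref{thm:three}). This is the main result. In particular, no finite linear program constructed from the distribution describes the region in general.
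\item We show that three is the exact threshold. For the four-node network of \cite{JYV09}, coding across $m$ receptions attains a fraction $m/(m+2)$ of the throughput, which is therefore computable (Theorem~\ref{thm:two}).
\item For every $N$, we characterize the stability region and give a throughput-optimal algorithm that knows neither the fading distribution nor the arrival rate (Theorem~\ref{thm:alg}). The throughput is at most $N^2$ times the aligned one, and this factor is sharp (Theorem~\ref{thm:ratio}).
\end{enumerate}

Undecidability is known for the stability of a \emph{given} priority policy in multiclass queueing networks \cite{GK09} and for network coding \cite{L22}. The closest result is that of Wydaeghe \cite{W26}, who uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20} to construct a Gaussian network with many relays whose Shannon capacity is a noncomputable number. There, the instance is encoded in the links and gains of a large network, and the relays use arbitrary codes. Our network is fixed and has five nodes, and its relays only delay and scale. We exclude a uniform algorithm, but we do not exhibit one distribution with noncomputable throughput.

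A buffer acts on packets by a permutation. We therefore start from the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ to permutation strategies by Bowen, Chapman and Vidick \cite{BCV25}, which together with \cite{BCLV24} refuted the Aldous--Lyons conjecture. Our task is to make three relays that maximize a Gaussian mutual information solve their permutation problem.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:rate} derives the achievable rates. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:comp} states the computability results, and Section~\ref{sec:conc} concludes. All proofs are collected in the Appendix.

\section{System Model}
\label{sec:model}

A source $s$ reaches a destination $d$ through relays $n=1,\dots,N$, without a direct link. In each slot either the source or the relays may transmit. The fading state is $\f=(\f_s,\f_d)$, where $\f_s=(f_{sn})_n$ and $\f_d=(f_{nd})_n$ are vectors of nonnegative power gains. In a \emph{source slot} and in a \emph{relay slot}, respectively,
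\[
y_n=\sqrt{f_{sn}}\,x_s+w_n,\qquad y_d=\sum_{n}\sqrt{f_{nd}}\,x_n+w_d,
\]
with independent real standard Gaussian noises. The signal that a relay receives in one slot is called a \emph{packet}. We assume the following:
\begin{enumerate}
\item[(1)] Assumption 1: The states are i.i.d.\ across slots, with a joint distribution $\pi$ of finite support. Every node has average power at most one in every slot.
\item[(2)] Assumption 2: In a relay slot, each relay is silent or sends a real multiple of one stored packet. A stored packet is sent at most once.
\item[(3)] Assumption 3: A central controller chooses the active hop, the packets and the multipliers. It may use past and current states and arrival amounts, but not the contents of the data or of the packets. All nodes know the states and its choices.
\end{enumerate}
For $N=2$ these are the channel and the forwarding rule of \cite{JYV09}, where the multipliers used are nonnegative. All our results hold both with and without that sign restriction.

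As in \cite{JYV09}, slots are long enough for Gaussian coding rates to apply. We measure data in nats per symbol of a slot and write $C(x)=\frac12\ln(1+x)$. Arrivals at the source are i.i.d., independent of the fading, with mean $\lambda$ and finite variance. Let $B[t]$ be the data that have arrived but have not been delivered by the end of slot $t$. A policy is \emph{stable} if its average backlog
\[
\bar B=\limsup_{t\to\infty}\frac1t\sum_{i=1}^t\Ex B[i]
\]
is finite. When $\pi$ is the input of an algorithm, its gains and probabilities are rational.

\section{Amplify-and-Forward Rates Without Alignment}
\label{sec:rate}

A \emph{pattern} consists of finite sets $U$ of source slots and $V$ of relay slots, each with the state of its active hop, together with the relays' actions. These are injective partial maps $\sigma_n$ from $V$ to $U$ and numbers $\theta_{nv}\in[-1,1]$. In slot $v$, relay $n$ normalizes its packet from slot $\sigma_n(v)$ to unit power, multiplies it by $\theta_{nv}$ and sends it.

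Let $f_{nu}$ and $g_{nv}$ be the gains of relay $n$ in slots $u$ and $v$, and put $\rho_{nu}=\sqrt{f_{nu}/(1+f_{nu})}$. We may assume that the source uses full power. Indeed, if it uses power $p<1$ in slot $u$, we can scale its signal to unit power and shrink the corresponding $|\theta_{nv}|$ so that the forwarded signal is unchanged. This reduces the forwarded noise. After normalizing the noise, the destination observes $Y_v=b_v^TX+W_v$, where $X\in\mathbb{R}^U$ is the source input and
\begin{align*}
b_v&=D_v^{-1/2}\sum_n\theta_{nv}\sqrt{g_{nv}}\,\rho_{n\sigma_n(v)}\,\mathbf{e}_{\sigma_n(v)},\\
D_v&=1+\sum_n\theta_{nv}^2\,g_{nv}\,(1-\rho_{n\sigma_n(v)}^2).
\end{align*}
Here $\mathbf{e}_u$ is a coordinate vector, and silent relays are omitted. The $W_v$ are independent standard Gaussians because no packet is sent twice. The \emph{rate} of the pattern is therefore
\begin{equation}
\label{eq:rate}
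\Psi(S)=\max_Q\tfrac12\ln\det(I+QS),\qquad S=\sum_{v}b_vb_v^T,
\end{equation}
where $Q$ ranges over covariance matrices with unit diagonal. The function $\Psi$ is nondecreasing in the semidefinite order.

Delivery in the queueing model is governed by two rules:
\begin{enumerate}
\item[(D1)] A pattern that is chosen in advance and then carried out, source slots first, can deliver any amount of data up to its rate.
\item[(D2)] The data that both arrive and are delivered within a window of slots do not exceed the rate of the pattern formed by that window. Transmissions of packets stored before the window are left out of this pattern.
\end{enumerate}
These are the coding theorem and the converse for the vector Gaussian channel in the limit of long slots. For the converse, one conditions on the controller's choices and on the older data and packets. We take the rules as part of the model, just as \cite{JYV09} credits one packet with its scalar Gaussian rate.

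The \emph{count vector} $\kk$ of a pattern lists the number $k^s_{\mathbf a}$ of source slots in each first-hop state $\mathbf a$ and the number $k^d_{\mathbf b}$ of relay slots in each second-hop state $\mathbf b$. Let $r(\kk)$ be the largest rate with these counts. It is superadditive, and it is at most a constant times the number of relay slots. Let $\mathcal K_m$ be the finite set of nonzero count vectors with at most $m$ relay slots and at most $Nm$ source slots. Define
\begin{equation}
\label{eq:lp}
\begin{aligned}
R_m=\max\ &\sum_{\kk\in\mathcal K_m}y_\kk\,r(\kk)\\
\text{s.t.}\ &\sum_\kk y_\kk k^s_{\mathbf a}\le\sum_{\f:\,\f_s=\mathbf a}\pi_\f\,\alpha_\f&&\forall\mathbf a,\\
&\sum_\kk y_\kk k^d_{\mathbf b}\le\sum_{\f:\,\f_d=\mathbf b}\pi_\f(1-\alpha_\f)&&\forall\mathbf b,
\end{aligned}
\end{equation}
over $y_\kk\ge0$ and $\alpha_\f\in[0,1]$, and let
\[
R=R(\pi)=\sup_mR_m<\infty.
\]
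Each $r(\kk)$ is the maximum of an explicit continuous function over finitely many products of intervals and spheres, since $Q$ is a Gram matrix of unit vectors. Hence $R_m$ can be computed from $\pi$ and $m$ to any accuracy.

\begin{lemma}
\label{lem:conv}
If a policy is stable at arrival rate $\lambda$, then $\lambda\le R_m+\bar B/m$ for every $m$. In particular, $\lambda\le R$.
\end{lemma}
\begin{IEEEproof}
The distribution of the pattern seen in $m$ consecutive slots gives a feasible point of (\ref{eq:lp}). See the Appendix for details.
\end{IEEEproof}

\begin{remark}
Let $\Ral$ be the value of (\ref{eq:lp}) when only patterns with one source slot and one relay slot are allowed. For $N=2$ this is the throughput in \cite[Lemma 1]{JYV09}.
\end{remark}

The following example shows that $R$ can be much larger than $\Ral$. There are $N+1$ equally likely states. In state $n\le N$, only the link from the source to relay $n$ is on, with gain $h$. In the last state only the second hop is on, with all gains equal to $g$. An aligned packet has been heard by just one relay, so $(N+1)\Ral\le C(g)$. If instead the source repeats one signal in $N$ slots and the relays forward their copies together, then
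\[
(N+1)R\ge C\!\left(\frac{N^2gh}{1+h+Ng}\right).
\]
The ratio of these two bounds tends to $N^2$ as $h\to\infty$ and $g\to0$. No distribution gives a larger gain.

\begin{theorem}
\label{thm:ratio}
For every $N$ and $\pi$, $\Ral\le R\le N^2\Ral$. The factor $N^2$ cannot be reduced.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Throughput Optimal Algorithm and Stability Region}
\label{sec:alg}

The algorithm below uses larger patterns when the backlog is larger. It selects them from observed states, so it needs neither $\pi$ nor $\lambda$. The selection is an exhaustive search, and we make no claim of efficiency.

\noindent{\bf Backlog-driven pattern algorithm:} Time is divided into frames. A frame that starts with backlog $q$ has $j=\max\{3,\lceil q^{1/4}\rceil\}$ rounds, each of $j+\lceil j^{2/3}\rceil$ slots. In round 1, record the states of the first $j$ slots. Over all ways of declaring these to be source or relay slots, select a pattern whose rate is within one of the maximum. In each later round, the $i$th occurrence of a state takes the role of its $i$th recorded occurrence, and surplus slots are idle. In each of the rounds $2,\dots,j-1$, the source slots start a new copy of the pattern, loaded with data up to its rate. The relay slots of the next round complete that copy. If a copy misses a slot, its packets are discarded and its data return to the source queue.

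\begin{theorem}
\label{thm:alg}
For every $N$ and $\pi$, the backlog-driven pattern algorithm is stable whenever $\lambda<R$, and the time-averaged expected number of stored packets is then finite. Thus $R$ is the maximum stable throughput, and the closure of the stability region is $[0,R]$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Computability of the Stability Region}
\label{sec:comp}

The numbers $R_m$ are computable and increase to $R$. To compute $R$, one must know when to stop. With two relays the slots of a pattern form paths and cycles, which can be cut into short pieces at little cost.

\begin{theorem}
\label{thm:two}
For $N=2$ and all $\pi$ and $m\ge1$,
\[
R_m\le R\le(1+2/m)R_m .
\]
Hence one algorithm, given $\pi$ and a rational $\epsilon>0$, computes $R(\pi)$ to within $\epsilon$.
\end{theorem}

With a third relay, there is no computable stopping rule.

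\begin{theorem}
\label{thm:three}
Let $N\ge3$. From any Turing machine $\TM$ one can compute a fading distribution $\pi$, with finite support and rational gains and probabilities, and rationals $\lambda_0<\lambda_1$ such that:
\begin{enumerate}
\item if $\TM$ halts, then $R(\pi)>\lambda_1$, even if the relay multipliers must be nonnegative;
\item if $\TM$ does not halt, then $R(\pi)<\lambda_0$, even if they may have either sign.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
Fix $N\ge3$.
\begin{enumerate}
\item No algorithm computes $R(\pi)$ to within $\epsilon$ for all inputs $\pi$ and $\epsilon>0$.
\item If an algorithm lists valid upper bounds on $R(\pi)$ for every $\pi$, then for some $\pi$ their infimum exceeds $R(\pi)$.
\item For every computable integer-valued function $\beta$, there are $\pi$ and a rational $\epsilon\in(0,R(\pi))$ such that every policy has $\bar B>\beta(\pi,\epsilon)$ at arrival rate $R(\pi)-\epsilon$.
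\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Both theorems and the corollary are proved in the Appendix.
\end{IEEEproof}

The construction encodes a graph $G$ of maximum degree three in the fading states. Each edge of $G$ becomes a first-hop state, which one relay hears strongly and the other two hear weakly. Each vertex becomes a weak second-hop state. The strong copies make the channel nearly diagonal, so that the maximum in (\ref{eq:rate}) has a closed form. The weak gains are chosen so that the best patterns are finite covers of $G$. All covers have the same rate per slot up to a high order in the weak gains. The first term that distinguishes them counts how often the shortest cycles of $G$ close up in the cover, and we choose $G$ so that maximizing this term decides halting.

\begin{remark}
The number of states and the gap $\lambda_1-\lambda_0$ depend on $\TM$. The links within a hop are correlated. The two hops can be made independent of each other, as shown at the end of the proof.
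\end{remark}

\section{Conclusion}
\label{sec:conc}

For parallel relays that store, scale and forward each packet at most once, the stability region is computable with two relays and uncomputable with three. A throughput-optimal policy exists in both cases. Thus one policy can support every rate in the interior of a region whose boundary no algorithm can locate. It remains open whether a single rational three-relay distribution of finite support has noncomputable throughput, and whether uncomputability persists when all six links fade independently.

\appendix

\subsection{Proof of Lemma \ref{lem:conv}}

Consider slots $t+1,\dots,t+m$. Let $my_\kk$ be the probability that their pattern has count vector $\kk$. Let $m\pi_\f\alpha_\f$ be the expected number of them that are source slots in state $\f$. Then $(y,\alpha)$ is feasible in (\ref{eq:lp}). By (D2), the data that arrive and are delivered in the window have mean at most $mR_m$. The other arrivals in the window are counted in $B[t+m]$. So $\lambda m\le mR_m+\Ex B[t+m]$, and averaging over $t$ proves the lemma.

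\subsection{Proof of Theorem \ref{thm:ratio}}

The lower bound is immediate, and the example in Section~\ref{sec:rate} gives sharpness. For the upper bound, fix a pattern. Let $\gamma_{nv}$ be the signal-to-noise ratio in slot $v$ when all relays other than $n$ are silenced. Then $\|b_v\|_1\le\sum_n\sqrt{\gamma_{nv}}$. The entries of $Q$ lie in $[-1,1]$, so $b_v^TQb_v\le N\sum_n\gamma_{nv}$. Hadamard's inequality and the subadditivity of $C$ give
\[
\Psi(S)\le\sum_vC\Big(N\sum_n\gamma_{nv}\Big)\le N^2\max_n\sum_vC(\gamma_{nv}).
\]
For the maximizing $n$, the pairs $(\sigma_n(v),v)$ are disjoint aligned patterns with rates $C(\gamma_{nv})$. Replacing each pattern in a solution of (\ref{eq:lp}) by these pairs shows that $R_m\le N^2\Ral$ for all $m$.

\subsection{Proof of Theorem \ref{thm:alg}}

Let $\lambda<R$. Choose a feasible point $(y,\alpha)$ of some program (\ref{eq:lp}), with value $R'$, and $\eta>0$ such that $(1-\eta)R'>\lambda$. Consider a frame as $j\to\infty$.

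Declare a fraction $\alpha_\f$ of the recorded occurrences of each state $\f$, rounded down, to be source slots. By the law of large numbers, with probability $1-o(1)$ the recorded slots have room for $\lfloor(1-\eta)jy_\kk\rfloor$ disjoint patterns with counts $\kk$, for all $\kk$ at once. The selected pattern then has rate at least $(1-\eta)R'j-O(1)$.

The number of occurrences of $\f$ in a given later round, minus the recorded number, has mean at least $\pi_\f j^{2/3}$ and variance $O(j)$. By Chebyshev's inequality, each copy is therefore completed with probability $1-o(1)$.

The frame has length $\ell=(1+o(1))j^2=\Theta(\sqrt q)$ and loads $O(\ell)$ data. So for large $q$ it never runs out of data, and it delivers at least $((1-\eta)R'-o(1))\ell$ in expectation. Let $q'$ be the backlog at its end. There is $\delta>0$ such that, for large $q$,
\[
\Ex[q'-q\mid q]\le-\delta\ell,\qquad \Ex[(q'-q)^2\mid q]=O(\ell^2).
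\]
Since $\ell=o(q)$, there is a constant $K$ such that, for all $q$,
\[
\Ex[q'^2-q^2\mid q]\le K-\delta q\ell .
\]
Summing over frames gives $\sum_{i\le t}\Ex[q_i\ell_i]=O(t)$.

The backlog summed over frame $i$ has conditional mean at most $\ell_i(q_i+\lambda\ell_i)=O(1+q_i\ell_i)$. The number of stored packets summed over the frame is at most $N\ell_i^2$, which obeys the same bound. The first $t$ frames contain the first $t$ slots, so both time averages are finite. Lemma~\ref{lem:conv} gives the converse.

\subsection{Proof of Theorem \ref{thm:two}}

Fix a pattern and a Gaussian input $X$ that attains its rate. Join two relay slots if they carry packets from the same source slot. For $N=2$ this graph has maximum degree two, so its components are paths and cycles.

Place each component with $\ell>m$ slots around a circle in its natural order. Delete $\lceil\ell/(m+1)\rceil$ slots so that no more than $m$ consecutive slots remain, and rotate the deleted set uniformly at random. Each slot is deleted with probability
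\[
\lceil\ell/(m+1)\rceil/\ell\le2/(m+2).
\]
The set $A$ of surviving relay slots splits into groups of at most $m$ slots. Each group uses at most $2m$ source slots, and different groups use different ones.

We now use the chain-rule argument behind Shearer's inequality. Order $V$, and put $\iota_v=h(Y_v\mid Y_{v'},v'<v)-h(W_v)\ge0$, where $h$ is differential entropy. Then $\sum_v\iota_v=\Psi(S)$. Conditioning reduces entropy, so $I(X;Y_A)\ge\sum_{v\in A}\iota_v$. Hence some choice of $A$ satisfies
\[
I(X;Y_A)\ge\frac{m}{m+2}\,\Psi(S).
\]
By the subadditivity of entropy, $I(X;Y_A)$ is at most the sum of the rates of the groups. Replacing each pattern in a solution of any program (\ref{eq:lp}) by its groups proves $R_m\ge mR/(m+2)$. Finally, $R-R_m\le 8\Ral/m$ by Theorem~\ref{thm:ratio}, which tells us how large $m$ must be.

\subsection{Proof of Theorem \ref{thm:three}}

It suffices to treat $N=3$, since further relays can be given zero gains. Write $\tau$ for the trace divided by the dimension, $\|X\|_2=\tau(X^TX)^{1/2}$, and $\|X\|$ for the operator norm. For orthogonal $X$ we have $\|X-I\|_2^2=2-2\tau(X)$. All constants below, including those in $O(\cdot)$, can be computed from $\TM$. They do not depend on the dimension, or on the parameters $k$ and $\xi$ introduced in Step 3.

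\medskip\noindent\emph{Step 1: From halting to traces.}

A game has a finite set of questions $x$, answer sets $\{0,1\}^{\Lambda_x}$, a rational distribution $\mu$ on pairs of questions, and a predicate $D(x,y,a,b)\in\{0,1\}$. A \emph{strategy} assigns to each $x$ pairwise commuting self-adjoint involutions $O_{x,1},\dots,O_{x,\Lambda_x}$ on a common finite-dimensional Hilbert space. Its value is $\tau(H)$, where
\begin{align*}
H&=\sum_{x,y,a,b}\mu(x,y)D(x,y,a,b)P^x_aP^y_b,\\
P^x_a&=\prod_i\tfrac12\big(I+(-1)^{a_i}O_{x,i}\big).
\end{align*}
We use the following part of \cite[Theorem 1.1]{BCV25}, whose formal version is Theorem 2.31 there.

\emph{From $\TM$ one can compute a game with these properties. If $\TM$ does not halt, every strategy has value at most $1/2$. If $\TM$ halts, there are a finite set $\Omega$ and involutive permutations $O_{x,i}$ of $\{\pm\}\times\Omega$ that commute with the sign flip $J$, commute with each other for each fixed $x$, and restrict to a strategy of value one on the $(-1)$-eigenspace of $J$.}

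\begin{lemma}
\label{lem:trace}
From $\TM$ one can compute nonempty cyclically reduced group words $w_1,\dots,w_p$, signs $\chi_j\in\{\pm1\}$ and an integer $c$ such that $\Phi(X)=\sum_j\chi_j\tau(w_j(X))$ has the following properties. If $\TM$ halts, then $\Phi(X)\ge c+1$ for some tuple $X$ of permutation matrices. Otherwise $\Phi(X)\le c$ for every tuple of real orthogonal matrices of any common size.
\end{lemma}
\begin{IEEEproof}
Regard $J$ and the $O_{x,i}$ as arbitrary orthogonal matrices, and put $\Phi_0=\tau((I-J)(H-\frac12I))$. Call each $(J,O_{x,1},\dots,O_{x,\Lambda_x})$ a list. Let $\delta^2$ be the sum of $\|w-I\|_2^2$ over all squares $w$ of a member of a list and all group commutators $w$ of two members of the same list.

If $\TM$ halts, the permutations above give $\delta=0$ and $\Phi_0=1/2$. Suppose $\TM$ does not halt. If $\delta=0$, restriction to the $(-1)$-eigenspace of $J$ shows that $\Phi_0\le0$.

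For general $\delta$, we round each list $X_1,X_2,\dots$ by a standard argument. Suppose $Y_1,\dots,Y_{i-1}$ are commuting symmetric involutions within $O(\delta)$ of $X_1,\dots,X_{i-1}$ in $\|\cdot\|_2$. Let $A$ be the average of the conjugates of $(X_i+X_i^T)/2$ under the finite group they generate. Then $A$ is symmetric and commutes with that group. Also $\|A-X_i\|_2=O(\delta)$, because $\|X_i-X_i^T\|_2\le\delta$ and $X_i$ commutes with each group element up to $O(\delta)$. Put $Y_i=\operatorname{sgn}(A)$, with $\operatorname{sgn}0=1$. This involution commutes with the earlier ones. It is a nearest orthogonal matrix to $A$, so $\|Y_i-X_i\|_2\le2\|A-X_i\|_2$.

The matrix $J$ comes first, so it is rounded identically in all lists. Since $\Phi_0$ is Lipschitz on orthogonal matrices, $\Phi_0\le K\delta$ for a computable integer $K$. Thus $\Phi_0-K^2\delta^2\le1/4$, whereas the value $1/2$ is attained in the halting case.

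This expression is a rational linear combination of traces of words. Multiply it by four times a common denominator, reduce the words cyclically, move the constant term into the threshold, and repeat words according to their coefficients. Adding a word with both signs ensures $p\ge1$.
\end{IEEEproof}

\medskip\noindent\emph{Step 2: From traces to shortest cycles.}

Let $G$ be a simple graph with edge set $E$ and girth $L$. Suppose each edge has a \emph{strength} $a_e\in\{1,4L\}$ and a \emph{level} $z_e>0$. Put $s_e=a_e^2/(1+2a_e)$. For each cycle $\Gamma$ of length $L$, define
\begin{equation}
\label{eq:omega}
\omega_\Gamma=\Big(\sum_{e\in\Gamma}\frac1{1+s_e}-1\Big)\prod_{e\in\Gamma}z_e^2\Big(1+\frac1{s_e}\Big).
\end{equation}
A \emph{labeling} assigns orthogonal matrices $Z_{ii'}=Z_{i'i}^{-1}$ of a common size to the oriented edges. Let $Z_\Gamma$ be their product around $\Gamma$. Its trace does not depend on the starting point or the direction. Put
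\[
\mathcal E(Z)=\sum_{\Gamma:\,|\Gamma|=L}\omega_\Gamma\,\tau(Z_\Gamma).
\]

\begin{lemma}
\label{lem:graph}
From $\TM$ one can compute such a graph, with maximum degree three and $L$ even, its strengths and levels, and rationals $c_1$ and $\gamma>0$ such that:
\begin{enumerate}
\item the levels are distinct rationals with $z_e(1+s_e)\le1/101$, and the levels of adjacent edges differ by a factor of at least $64$;
\item if $\TM$ halts, then $\mathcal E(Z)\ge c_1+\gamma$ for some labeling by permutation matrices;
\item otherwise $\mathcal E(Z)\le c_1$ for every labeling.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{The graph.} We first build a graph with rational edge lengths. Let $q$ be the largest length of a word in Lemma~\ref{lem:trace}, and put $h=2q+8$. The \emph{base} has one cycle for each variable, with $h$ edges of length $2/h$. These cycles share one vertex and are otherwise disjoint.

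The word $w_j$ traces a closed nonbacktracking walk $v_0,\dots,v_m=v_0$ in the base, where $m=h|w_j|$. For each $j$, add a new cycle $y_0,\dots,y_m=y_0$ with edges of length $1/m$, called \emph{ring} $j$. Join each $y_i$ to $v_i$ by a \emph{spoke} of length $(1-2/h-1/m)/2>1/4$. The cycles $v_iv_{i+1}y_{i+1}y_i$ are called \emph{faces}. Rings and faces have length one.

Every other cycle is longer. If it has no spokes, it is a base cycle, of length two. It uses an even number of spokes of each ring, and four spokes have total length greater than one. The remaining case is two spokes of one ring, with $a\ge1$ ring edges and $b\ge0$ base edges. The length is then
\[
1+(a-1)/m+2(b-1)/h .
\]
For $b\ge1$ this exceeds one unless the cycle is a face. For $b=0$, the walk returns to a vertex after $a$ steps, so $a\ge h$. The length again exceeds one, because $(h-1)/m\ge(h-1)/(hq)>2/h$.

To reduce the degrees, replace each base vertex by a path with one vertex for each incident edge. Give the new edges a small rational length $\eta$. Suppose face $i$ of a ring gains length $\eta_i$, and let $\bar\eta$ be the mean of these gains over the ring. Shorten ring edge $i$ by $\eta_i-\bar\eta$, and each spoke of the ring by $\bar\eta/2$. All rings and faces again have length one. Any other cycle contracts to a closed trail of the old graph, which is either a longer cycle or a union of several edge-disjoint cycles. So it has length greater than one when $\eta$ is small, and a suitable $\eta$ can be found by search.

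Choose an even $L$ such that $L$ times each edge length is an integer of at least three. Replace each edge by a path with that many edges. The resulting graph $G$ has girth $L$, and its $L$-cycles are exactly the rings and the faces.

\emph{Strengths and levels.} Put $a_e=4L$ on the rings with $\chi_j=-1$, and $a_e=1$ elsewhere. Then $1/(1+s_e)$ is less than $1/(2L)$ in the first case and equals $3/4$ in the second. So the weight $\omega_j$ of ring $j$ has sign $\chi_j$. Every face $\phi$ contains at least six spoke edges, so $\omega_\phi>0$. Let $n_1$ be the number of faces.

Mark one edge in each ring and one in each spoke, each in the interior of a subdivided edge. Marked edges are then nonadjacent. Give the unmarked edges distinct powers of $64$ as levels. For a large rational $W$, choose the marked ring levels so that
\[
|\omega_j/W-\chi_j|\le1/(8p).
\]
Then choose the marked spoke levels so large that $\omega_\phi/W\ge4n_1$ for all faces. All marked levels can be taken rational, distinct, and larger than $64$ times every unmarked level. Finally, multiply all levels by one small rational to obtain the first property. This multiplies all the weights by a common factor, which we absorb in $W$. Put
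\[
c_1=\sum_\phi\omega_\phi+W(c+1/4),\qquad\gamma=W/2 .
\]

\emph{The two cases.} Replacing $Z_{ii'}$ by $T_iZ_{ii'}T_{i'}^{-1}$, with orthogonal $T_i$, does not change $\mathcal E$. We may thus assume that $Z=I$ on the paths that replaced base vertices. Multiplying along subdivided edges, we may work with labelings of the original graph.

If $\TM$ halts, put each permutation matrix from Lemma~\ref{lem:trace} on one edge of its base cycle. Put $I$ on the other base edges and on the spokes, and give $y_iy_{i+1}$ the label of $v_iv_{i+1}$. Every face has product $I$, and ring $j$ has product $w_j(X)$. Hence $\mathcal E\ge\sum_\phi\omega_\phi+W(c+7/8)\ge c_1+\gamma$.

Suppose $\TM$ does not halt. Given a labeling, let $X$ be the tuple of products around the base cycles, starting at their common vertex. Put $\delta_\phi=\|Z_\phi-I\|_2$. For the face $\phi=v_iv_{i+1}y_{i+1}y_i$,
\[
\|Z_{v_iy_i}Z_{y_iy_{i+1}}Z_{v_{i+1}y_{i+1}}^{-1}-Z_{v_iv_{i+1}}\|_2=\delta_\phi .
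\]
Taking products over $i$ shows that the normalized trace around ring $j$ differs from $\tau(w_j(X))$ by at most the sum of $\delta_\phi$ over its faces. Since $\tau(Z_\phi)=1-\delta_\phi^2/2$,
\[
\frac{\mathcal E-\sum_\phi\omega_\phi}{W}\le c+\frac18+\sum_\phi(\delta_\phi-2n_1\delta_\phi^2)\le c+\frac14 .
\]
Thus $\mathcal E\le c_1$.
\end{IEEEproof}

\medskip\noindent\emph{Step 3: The fading distribution.}

The vertex--edge incidence graph of $G$ is bipartite and has maximum degree three. By K\H{o}nig's edge-coloring theorem, we can color the incidences $(i,e)$ with the relays $1,2,3$ so that incidences sharing a vertex or an edge get different colors. Let $\nu(e)$ be the color not used at $e$. For a small rational $\xi>0$, define the following \emph{types} of states, in which all unlisted gains are zero:
\begin{itemize}
\item \emph{Source type} $e\in E$: $f_{s\nu(e)}=a_e$, and $f_{sn}/(1+f_{sn})=z_e(1+s_e)$ for $n\ne\nu(e)$. These two gains are at most $1/100$.
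\item \emph{Strong type} $e\in E$: $f_{\nu(e)d}=a_e$.
\item \emph{Weak type} $i$, for each vertex $i$: $f_{nd}=\xi z_e$ if the incidence $(i,e)$ has color $n$.
\end{itemize}
Let $\pi$ choose one of the $n_0$ types uniformly. Two strong types may have the same state. In that case we assign slots in this state to the types arbitrarily.

Let $r_k$ be the largest rate of a pattern with $k$ slots of each type, each used on its nonzero hop. Then
\begin{equation}
\label{eq:sup}
n_0R(\pi)=\sup_k r_k/k .
\end{equation}
Indeed, such a pattern with weight $1/(n_0k)$ is feasible in (\ref{eq:lp}) for large $m$. Conversely, take a feasible $y$ and remove all slots used on a zero hop, which lowers no rate. Then $\lfloor n_0ky_\kk\rfloor$ copies of each pattern fit together into $k$ slots of each type. Letting $k\to\infty$ proves (\ref{eq:sup}).

Fix a pattern with $k$ slots of each type. A \emph{port} is a pair $(n,v)$ with $g_{nv}>0$. We may assume that relays transmit only at ports. Packets and ports are divided into classes:
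\begin{itemize}
\item The packet of relay $\nu(e)$ from a source slot of type $e$ is \emph{strong}, and so is the port of a strong slot of type $e$. Both have strength $a_e$ and class $(\nu(e),a_e)$.
\item The packet of a relay $n\ne\nu(e)$ from a source slot of type $e$ is \emph{weak}, and so is a port of relay $n$ with gain $\xi z_e$ in a weak slot. Both have level $z_e$ and class $(n,e)$.
\end{itemize}
Each class has equally many packets and ports. A port is \emph{correct} if it carries a packet of its class. Its \emph{defect} is $1-|\theta_{nv}|$ if it is correct, and $1$ otherwise. A pattern with all defects zero is called a \emph{cover}.

\medskip\noindent\emph{Step 4: Covers are optimal.}

For positive definite $S$, define
\[
F(S)=\ln\det S+\sum_u\ln\big(1+(S^{-1})_{uu}\big).
\]
We have $\det(I+QS)=\det S\,\det(S^{-1}+Q)$, so Hadamard's inequality gives $2\Psi(S)\le F(S)$.

Write $s_u=s_e$ for a source slot $u$ of type $e$, and let $\Delta^*=\diag(s_u)$. Every pattern has $S=\Delta+\xi M$. Here $\Delta$ is diagonal and comes from the strong slots, while
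\begin{equation}
\label{eq:M}
M=\sum_{v\text{ weak}}\frac{\beta_v\beta_v^T}{D_v},\qquad\beta_v=\sqrt{D_v/\xi}\;b_v .
\end{equation}
The vectors $\beta_v$ do not depend on $\xi$. The matrix with these columns has bounded entries, and at most three nonzero entries in each row and column. Hence $\|M\|=O(1)$.

In a cover, $\Delta=\Delta^*$, so the off-diagonal part of $S^{-1}$ has norm $O(\xi)$. For small $\xi$, subtracting this part from $I$ gives a covariance $Q$ for which $S^{-1}+Q$ is diagonal. Therefore
\begin{equation}
\label{eq:equal}
2\Psi(S)=F(S)\quad\text{for every cover.}
\end{equation}

\begin{lemma}
\label{lem:cover}
For all $\xi$ below a computable positive threshold and all $k$, the rate $r_k$ is attained by a cover when both signs of multipliers are allowed.
\end{lemma}
\begin{IEEEproof}
Take any pattern. Let $d_0$ and $d_1$ be the total defects of its strong and its weak ports. Form a cover as follows. Correct ports keep their packets, and their multipliers are rounded to the nearest of $\pm1$. The other ports receive the remaining packets of their classes, with multiplier one. Primes will refer to this cover.

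\emph{Strong ports.} Put $\psi(a)=\ln\frac{(1+a)^2}{1+2a}$, so that $\psi(a_e)=\ln(1+s_e)$. Suppose a strong port of strength $a$ carries a strong packet of strength $b$ with multiplier $\theta$. It adds $x=\theta^2ab/(1+b+\theta^2a)$ to one diagonal entry. By the inequality of arithmetic and geometric means,
\begin{align*}
\ln(1+x)&=\ln\frac{(1+b)(1+\theta^2a)}{1+b+\theta^2a}\\
&\le\tfrac12\psi(b)+\tfrac12\psi(\theta^2a).
\end{align*}
We claim that
\begin{equation}
\label{eq:strong}
\ln(1+x)\le\tfrac12\psi(a)+\tfrac12\psi(b)-\tfrac1{12}(\text{defect}).
\end{equation}
For $a=b$, integrate $\psi'(t)=2t/((1+t)(1+2t))$ to get
\[
\psi(a)-\psi(\theta^2a)\ge\frac{a^2(1-\theta^4)}{(1+a)(1+2a)}\ge\frac{1-|\theta|}{6}.
\]
For $a\ne b$, the value $x$ is largest at $|\theta|=1$. There $\ln(1+x)$ falls short of $\frac12\psi(a)+\frac12\psi(b)$ by $\ln\big((2+4L)/\sqrt{3(1+8L)}\big)>1/12$. This proves (\ref{eq:strong}).

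Let $x_u$ be the contribution to $\Delta_{uu}$ of the strong packet of slot $u$, which is zero if no strong port carries it. A strong port without a strong packet has defect one, and $\frac12\psi(a)\ge\frac12\ln\frac43>\frac1{12}$. Each packet is used at most once, so summing (\ref{eq:strong}) gives
\[
\sum_u\ln(1+x_u)\le\sum_u\ln(1+s_u)-d_0/12 .
\]

A strong port that carries a weak packet adds at most that packet's first-hop gain, so $\sum_u(\Delta_{uu}-x_u)\le d_0/100$. Define a diagonal matrix $\tilde\Delta\succeq\Delta$ by
\[
\tilde\Delta_{uu}=\max\{x_u,1/100\}+\Delta_{uu}-x_u .
\]
At most $d_0$ strong packets are not carried by correct ports. A correct strong port with $|\theta|\ge1/2$ gives $x_u\ge1/9$. Each $u$ with $x_u<1/100$ can thus be charged to its own strong port of defect at least $1/2$, so there are at most $2d_0$ such slots. Since $1/12-3/100>1/20$,
\begin{equation}
\label{eq:zero}
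\sum_u\ln(1+\tilde\Delta_{uu})\le\sum_u\ln(1+s_u)-d_0/20 .
\end{equation}
Also $\sum_u|\tilde\Delta_{uu}-s_u|=O(d_0)$, because $x$ is bounded and Lipschitz in $\theta$.

\emph{Weak ports.} For a weak slot $v$, put $t_v=\sum_u\beta_{vu}^2/(1+s_u)$, where $\beta_{vu}$ is entry $u$ of $\beta_v$. At most $d_0$ weak ports carry strong packets. Silencing them changes $\sum_vt_v$ by $O(d_0)$ and changes no defect.

After this is done, each nonzero term of $\sum_vt_v$ comes from one or two ports of a slot $v$ that carry weak packets of the same slot $u$. Let $z$ be the level of these packets. Give every weak port and every weak packet a budget of half its squared level, and compare each term with the budgets involved.

One port of level $\zeta$ gives the term $\theta^2\zeta z$. If $\zeta=z$, the port is correct, and the unused budget is at least $z^2(1-|\theta|)$. Otherwise it is at least $(\zeta-z)^2/2>0$.

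Two ports in one slot belong to adjacent edges of $G$. If $\zeta$ is the larger of their levels, the term is at most $(9/8)^2\zeta z$. The budget is at least $\zeta^2/2+z^2\ge\sqrt2\,\zeta z$, so at least $\zeta z/10$ is unused.

A silent port leaves its whole budget unused. The total budget is $2k\sum_ez_e^2$, which equals $\sum_vt'_v$. Hence, for a computable $c_2>0$,
\begin{equation}
\label{eq:budget}
\sum_v(t_v-t'_v)\le-c_2d_1+O(d_0).
\end{equation}

For each weak slot, $\beta_v$ and $(D_v-1)/\xi$ are bounded. They differ from their primed versions by at most a constant times the total defect of the slot. Therefore the entries of $M-M'$ have absolute sum $O(d_1)$, and
\begin{equation}
\label{eq:first}
\begin{aligned}
\sum_u\frac{M_{uu}-M'_{uu}}{1+s_u}&=\sum_v\Big(\frac{t_v}{D_v}-\frac{t'_v}{D'_v}\Big)\\
&=\sum_v(t_v-t'_v)+O(\xi d_1).
\end{aligned}
\end{equation}

\emph{Comparison.} The gradient of $F$ is
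\[
\nabla F(S)=S^{-1}-S^{-1}\diag\Big(\frac1{1+(S^{-1})_{uu}}\Big)S^{-1}.
\]
Suppose $\Lambda\succeq I/100$ is diagonal and $M_0\succeq0$ has norm $O(1)$. Then $(\Lambda+\xi M_0)^{-1}=\Lambda^{-1}+O(\xi)$, and so
\[
\nabla F(\Lambda+\xi M_0)=(I+\Lambda)^{-1}+O(\xi)
\]
in operator norm, and hence in each entry. Integrate this along the segment from $\Delta^*+\xi M'$ to $\Delta^*+\xi M$, and then along the segment to $\tilde\Delta+\xi M$. By (\ref{eq:zero})--(\ref{eq:first}),
\begin{multline*}
F(\tilde\Delta+\xi M)-F(\Delta^*+\xi M')\\
\le-\big(\tfrac1{20}-O(\xi)\big)d_0-\xi\big(c_2-O(\xi)\big)d_1 .
\end{multline*}
The right side is nonpositive for small $\xi$. Monotonicity of $\Psi$ and (\ref{eq:equal}) now give
\[
2\Psi(S)\le F(\tilde\Delta+\xi M)\le F(S')=2\Psi(S'),
\]
so the cover has at least the rate of the original pattern.
\end{IEEEproof}

\medskip\noindent\emph{Step 5: The rate of a cover.}

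In a cover, each incidence $(i,e)$ gives a $k\times k$ signed permutation matrix $P_{ie}$. Its rows are the source slots of type $e$, its columns are the weak slots of type $i$, and its nonzero entries are the multipliers. For $e=ii'$, put $Z_{ii'}=P_{ie}^TP_{i'e}$. This is a labeling of $G$. Every labeling by permutation matrices arises from a cover whose multipliers all equal one.

\begin{lemma}
\label{lem:expand}
For small rational $\xi$ one can compute a real number $F_0(\xi)$, independent of $k$, such that every cover satisfies
\[
\Psi(S)/k=F_0(\xi)+\xi^L\mathcal E(Z)+O(\xi^{L+1}).
\]
\end{lemma}
\begin{IEEEproof}
We use the usual expansion of a determinant in closed walks. In a cover, $D_v=1+O(\xi)$ for a weak slot $v$, and $D_v$ depends only on its type $i$. Call it $D_i$. Put $A=(\Delta^*)^{-1/2}M(\Delta^*)^{-1/2}$. By (\ref{eq:M}), $A=TT^T$, where the block of $T$ for the incidence $(i,e)$ is
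\[
z_e\sqrt{(1+1/s_e)/D_i}\;P_{ie}
\]
and all other blocks are zero. Since $\|A\|=O(1)$, the function $F(S)$ is the sum over $u$ of
\begin{multline}
\label{eq:series}
\ln s_u-\sum_{j\ge1}\frac{(-\xi)^j}{j}(A^j)_{uu}\\
+\ln\Big(1+\frac1{s_u}\sum_{j\ge0}(-\xi)^j(A^j)_{uu}\Big).
\end{multline}
The terms with $j>L$ change (\ref{eq:series}) by $O(\xi^{L+1})$.

Let $u$ have type $e$. Then $(A^j)_{uu}$ is a sum over closed walks of length $2j$ from $e$ in the incidence graph of $G$, which has girth $2L$. If a walk reduces to a point by canceling backtracks, its product of signed permutations is $I$. Its contribution is then the same for all covers. Let $2F_0(\xi)$ be the sum over $e$ of (\ref{eq:series}) when only these walks, with $j\le L$, are kept. This is an explicit finite expression.

The only other walks with $j\le L$ have $j=L$. They go once around an $L$-cycle $\Gamma\ni e$, in either direction. These two walks add
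\[
2\prod_{e'\in\Gamma}z_{e'}^2\Big(1+\frac1{s_{e'}}\Big)(Z_{\Gamma,e})_{uu}+O(\xi)
\]
to $(A^L)_{uu}$, where $Z_{\Gamma,e}$ is an orthogonal conjugate of $Z_\Gamma$. As $L$ is even, a bounded change $x$ in $(A^L)_{uu}$ changes (\ref{eq:series}) by
\[
\xi^L\Big(\frac1{1+s_e}-\frac1L\Big)x+O(\xi^{L+1}).
\]
Sum over the $k$ slots of type $e$ and then over $e\in\Gamma$. By (\ref{eq:omega}), the cycle $\Gamma$ contributes $2k\xi^L\omega_\Gamma\tau(Z_\Gamma)+O(k\xi^{L+1})$ to $F(S)$. The lemma follows from (\ref{eq:equal}).
\end{IEEEproof}

\medskip\noindent\emph{Step 6: Completing the reduction.}

Choose a rational $\xi$ so small that Lemmas~\ref{lem:cover} and~\ref{lem:expand} apply and the error in Lemma~\ref{lem:expand} is at most $\gamma\xi^L/4$. If $\TM$ halts, then (\ref{eq:sup}) and Lemma~\ref{lem:graph} give
\[
n_0R(\pi)\ge F_0(\xi)+\xi^L(c_1+3\gamma/4),
\]
using only nonnegative multipliers. If $\TM$ does not halt, then Lemma~\ref{lem:cover} lets us restrict attention to covers, and
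\[
n_0R(\pi)\le F_0(\xi)+\xi^L(c_1+\gamma/4)
\]
for multipliers of either sign. Both bounds are computable reals. We can therefore find rationals $n_0\lambda_0<n_0\lambda_1$ strictly between them. This proves the theorem.

To make the hops independent, fix a rational $\eta\in(0,1)$. Let each hop, independently of the other, take each of its nonzero types with probability $\eta/n_0$ and be zero otherwise. Call this distribution $\pi_\eta$. Each type occurs with the other hop zero with probability at least $(1-\eta)\eta/n_0$. The argument for (\ref{eq:sup}) gives
\[
(1-\eta)\eta R(\pi)\le R(\pi_\eta)\le\eta R(\pi).
\]
The gap survives once $(1-\eta)\lambda_1>\lambda_0$.

\subsection{Proof of Corollary \ref{cor}}

An estimate of $R(\pi)$ to within $(\lambda_1-\lambda_0)/2$ would decide whether $\TM$ halts. This proves the first statement.

If the listed upper bounds always had infimum $R(\pi)$, we could run them against the lower bounds $R_m$ until the two were within $\epsilon$. This would contradict the first statement.

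Finally, suppose the third statement fails for some $\beta$. Given $\pi$ and $\epsilon$, take a positive integer $m\ge\beta(\pi,\epsilon)/\epsilon$. If $\epsilon<R$, then Lemma~\ref{lem:conv} with $\lambda=R-\epsilon$ gives $R\le R_m+2\epsilon$. The same bound is trivial if $\epsilon\ge R$. Since $R_m\le R$ and $R_m$ is computable, this again contradicts the first statement.

\begin{thebibliography}{99}
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, pp. 1936--1948, 1992.
\bibitem{GNT06} L. Georgiadis, M. J. Neely, and L. Tassiulas, \emph{Resource Allocation and Cross-Layer Control in Wireless Networks}. Now Publishers, 2006.
\bibitem{JYV09} J. Jose, L. Ying, and S. Vishwanath, ``On the stability region of amplify-and-forward cooperative relay networks,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2009, arXiv:0901.0118.
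\bibitem{S01} B. Schein, ``Distributed coordination in network information theory,'' Ph.D. dissertation, MIT, 2001.
\bibitem{JV10} J. Jose and S. Vishwanath, ``Queue-architecture and stability analysis in cooperative relay networks,'' arXiv:1007.1255.
\bibitem{HDL10} M. Hajiaghayi, M. Dong, and B. Liang, ``Jointly optimal channel pairing and power allocation for multichannel multihop relaying,'' arXiv:1010.4920.
\bibitem{JH06} Y. Jing and B. Hassibi, ``Distributed space-time coding in wireless relay networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 5, no. 12, 2006.
\bibitem{ZK12} M. Zamani and A. K. Khandani, ``Broadcast approaches to the diamond channel,'' arXiv:1206.3719.
\bibitem{GK09} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl. Probab.}, vol. 19, 2009, arXiv:0708.1034.
\bibitem{L22} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' arXiv:2205.11461.
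\bibitem{W26} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{JNVWY20} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{BCV25} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{BCLV24} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\end{thebibliography}

\end{document}
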